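# How Much of the Modality Gap Can Be Closed for Free? A Fréchet Formula and a Rigidity Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Chowers et al. showed that a modality gap that is exactly orthogonal to the embeddings can be closed without changing any prediction, and that this improves robustness. Their exact procedure does nothing once the retrieved embeddings affinely span the space. We determine what can be achieved without orthogonality.

For any two compact sets in $\mathbb R^d$, the largest constant that a re-embedding can subtract from all cross-modal squared distances equals the least squared Fréchet distance $\Gamma$ between reweightings of the two sets. Two extra coordinates suffice to subtract it.

We then prove a converse for modalities that fill connected open regions of the unit sphere, with $d\ge4$. Every continuous re-embedding with fewer than $(d-1)(d+2)/2$ coordinates that preserves rankings in both directions merely subtracts a constant and rescales. With at most $d+1$ coordinates, the constant is never positive. Hence one re-embedding is the most robust in this class, simultaneously for every query and gallery, under bounded or Gaussian gallery noise at a fixed logit scale.

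For concentrated distributions and sample sizes with $d\ll N$ and $\log N\ll d$, we show that $\Gamma$ is asymptotically the ordinary squared Fréchet distance, so that almost the entire gap is removable.

## 1. Introduction

Contrastive models such as CLIP [1] embed images and texts in one space and solve downstream tasks by cross-modal nearest neighbor search. After training, the two modalities occupy separate regions of that space [2]. It is still disputed whether this modality gap should be removed, because the usual ways of removing it also change the model's answers, often for the worse [3, 4, 5].

Chowers, Naparstek, Barzelay and Weiss [6] isolated a case in which the verdict is clear. If the vector between the modality means is orthogonal to both modalities, translating along it preserves every nearest neighbor and makes retrieval less sensitive to embedding noise. Such a gap is a bug.

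In trained models orthogonality is only approximate, so their algorithm uses just the part of the gap that is orthogonal to the retrieved embeddings. For a generic gallery of more than $d$ items, this part is zero. For large galleries they therefore trade accuracy for robustness. This leaves open how much of a general gap can be removed at no cost in accuracy, and whether a nonlinear method, such as a learned adapter, could remove more.

In this work we answer both questions with one quantity. The *Fréchet gap* $\Gamma$ is the smallest squared Fréchet distance between a reweighting of the images and a reweighting of the texts. It is positive whenever a hyperplane strictly separates the modalities.

In Section 3.2 we prove that $\Gamma$ is exactly the amount by which all cross-modal squared distances can be lowered. In Section 3.3 we consider all continuous maps that preserve rankings in both directions. For modalities that fill connected open regions of the sphere in $\mathbb R^d$, $d\ge4$, the outcome is:

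| Output dimension $m$ | Largest removable amount |
|---|---|
| $m=d$ or $m=d+1$ | $0$ |
| $d+2\le m<(d-1)(d+2)/2$ | $\Gamma$ |

For $d=512$, no such map into 513 dimensions removes anything, a map into 514 dimensions removes all of $\Gamma$, and 131,326 dimensions do no better.

In Section 3.4 we deduce that removing $\Gamma$ maximizes robustness to gallery noise within this class. In Section 3.5 we show that for concentrated data it also closes the gap in the usual sense. Section 4 gives the algorithm.

## 2. Related Work

The gap has been attributed to initialization, temperature, information imbalance and training dynamics [2, 6, 7, 8]. Bangachev et al. [9] connect linear separability of the modalities to zero-loss configurations, and observe perfect separability in trained SigLIP models. We take the embeddings as given and make no assumption about their origin.

Among methods for closing the gap, the closest to ours is that of [6], from which we take the goal of improving robustness while fixing all predictions. Sato et al. [3] and Sharma and Saxena [4] analyze how translations and projections distort rankings. Liang et al. [5] calibrate queries with a Bures–Wasserstein transport map, with the aim of changing rankings. These works study particular corrections, whereas we characterize all corrections that change no ranking, under the assumptions above.

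Our formula for $\Gamma$ has precursors in distance geometry. Cross-set distances determine two point sets up to a dual pair of affine maps, which is the basis of metric unfolding [10, 11]. When all pairwise distances are given, the best additive constant is an eigenvalue [12]. Connelly and Gortler [13] showed that separation by a quadric governs universal rigidity of complete bipartite frameworks. They build stresses from weights that equalize the first two moments of the two sides. Theorem 3.1 is a quantitative counterpart of their criterion, and its certificate reduces to such a stress when $\Gamma=0$. The device of giving each side a private square-root coordinate comes from inner product search [14, 15].

Uniqueness theorems for ordinal embedding and unfolding [16, 17] concern maps between spaces of equal dimension. Gupta et al. [18] derive an isometry between two contrastive models from agreement of their multimodal kernels. Theorem 3.2 assumes only agreement of rankings and allows the output dimension to grow quadratically. The extra dimensions are what make gap closing possible.

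## 3. Theory

### 3.1. Notation and Definitions

The two modalities are nonempty compact sets $\mathcal X,\mathcal Y\subset\mathbb R^d$, for instance finite datasets. We write $\mathbb S$ for the unit sphere in $\mathbb R^d$ and $D(x,y)=\|x-y\|^2$.

A *post-processing* is a pair of continuous maps $F:\mathcal X\to\mathbb R^m$ and $G:\mathcal Y\to\mathbb R^m$. It produces the squared distances $D'(x,y)=\|F(x)-G(y)\|^2$. It is *lossless* if it preserves rankings in both directions:

$$
\begin{aligned}
D(x,y)\le D(\tilde x,y)&\iff D'(x,y)\le D'(\tilde x,y),\\
D(x,y)\le D(x,\tilde y)&\iff D'(x,y)\le D'(x,\tilde y).
\end{aligned}
$$

It *removes* $c\in\mathbb R$ *at scale* $\lambda>0$ if

$$
D'(x,y)=\lambda\,\big(D(x,y)-c\big)\qquad\text{for all }x\in\mathcal X,\ y\in\mathcal Y. \tag{1}
$$

Condition (1) implies losslessness. It says exactly that both softmax matrices of the logits $-D/\tau$ are unchanged on every batch when $\tau$ is replaced by $\lambda\tau$. Indeed, preserving one softmax means that $D'/\lambda-D$ depends only on $x$, and preserving the other means that it depends only on $y$.

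Let $p$ and $q$ be probability measures with means $\mu_p,\mu_q$ and covariances $\Sigma_p,\Sigma_q$. Their squared Fréchet distance is

$$
\mathcal F(p,q)=\|\mu_p-\mu_q\|^2+\operatorname{tr}\Sigma_p+\operatorname{tr}\Sigma_q-2\big\|\Sigma_p^{1/2}\Sigma_q^{1/2}\big\|_*,
$$

where $\|\cdot\|_*$ is the nuclear norm. The quantity $\sqrt{\mathcal F}$ is the Wasserstein distance $W_2$ between Gaussians with these moments. It obeys the triangle inequality, and $\|\mu_p-\mu_q\|\le\sqrt{\mathcal F(p,q)}\le W_2(p,q)$ [19, 20].

We define the *Fréchet gap* as

$$
\Gamma=\min\{\mathcal F(p,q):\ p\text{ supported on }\mathcal X,\ q\text{ supported on }\mathcal Y\}. \tag{2}
$$

The first two moments of $p$ range over the compact convex set $\mathcal M_{\mathcal X}=\operatorname{conv}\{(x,xx^T):x\in\mathcal X\}$, and likewise for $q$. The minimum is therefore attained, by finitely supported measures.

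We have $\Gamma>0$ exactly when $\mathcal M_{\mathcal X}$ and $\mathcal M_{\mathcal Y}$ are disjoint, that is, when a polynomial of degree at most two strictly separates the modalities. Also,

$$
\operatorname{dist}(\operatorname{conv}\mathcal X,\operatorname{conv}\mathcal Y)^2\le\Gamma\le\min_{x,y}D(x,y). \tag{3}
$$

### 3.2. How Much of the Gap Can Be Removed?

The distance between the means cannot be read from cross-modal distances alone (Section 5). The Fréchet distance can, and this makes it the relevant measure of the gap.

**Theorem 3.1.** *Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be nonempty and compact.*

*(a) If a post-processing of any output dimension removes $c$ at scale $\lambda$, then for all $p,q$ the squared Fréchet distance between their images is $\lambda(\mathcal F(p,q)-c)$. In particular, $c\le\Gamma$. More generally, if $|D'/\lambda-(D-c)|\le\epsilon$ everywhere, then $c\le\Gamma+\epsilon\sqrt{d+1}$.*

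*(b) Some post-processing into $\mathbb R^{d+2}$ removes exactly $\Gamma$ at scale $1$. It has the form*

$$
F^\star(x)=\big(f(x),\sqrt{\alpha(x)},0\big),\qquad G^\star(y)=\big(g(y),0,\sqrt{\beta(y)}\big),
$$

*where $f,g$ are affine and $\alpha,\beta$ are quadratic polynomials that are nonnegative on $\mathcal X$ and $\mathcal Y$ respectively.*

*Proof Sketch.* For (a), we write $\mathcal F(p,q)$ as a minimum of signed averages of $D$ with total weight one. For (b), we stretch one modality by $T^{1/2}$ and the other by $T^{-1/2}$, and translate. This changes $D$ by a function of $x$ plus a function of $y$. The two private coordinates restore these functions up to constants. By the minimax theorem, the best constant is $\Gamma$. See Appendix A.1. ∎

We call $(F^\star,G^\star)$ a *closure* of the model. By (a) its Fréchet gap is zero, so no hyperplane or quadric strictly separates its modalities. Its softmax outputs are those of the original model.

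### 3.3. Lossless Post-Processing Is Rigid

A lossless map only has to preserve the order of distances, which appears to be much weaker than (1). On open sets, and below a sharp dimension bound, the two conditions coincide.

**Theorem 3.2.** *Let $d\ge4$, and let $\mathcal X,\mathcal Y$ be the closures of nonempty connected open subsets of $\mathbb S$. Let $(F,G)$ be a lossless post-processing into $\mathbb R^m$ with*

$$
m<m_d:=(d-1)(d+2)/2 .
$$

*Then (1) holds for some $\lambda>0$ and $c\le\Gamma$. If $m\le d+1$, then $c\le0$.*

*Proof Sketch.* Each function $D'(\cdot,y)$ depends only on $\langle x,y\rangle$, and together these functions span at most $m+2$ dimensions. Finite differences then force them to be polynomials. Using both retrieval directions, we get $D'=h(\langle x,y\rangle)$ for a single polynomial $h$. Any spherical harmonic of degree at least two in $h$ costs at least $m_d$ dimensions, so $h$ is affine. With at most one extra coordinate, one of the two maps must be a similarity, which rules out $c>0$. See Appendix A.2. ∎

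The bound $m_d$ cannot be raised. The map $x\mapsto xx^T-I/d$ takes values in the traceless symmetric matrices, a space of dimension $m_d$. Applied to both modalities, it gives $D'=2-2\langle x,y\rangle^2$. This violates (1), yet it is lossless whenever all cross-modal cosines are positive.

The theorem also applies to a finite dataset if rankings must be preserved on caps of angular radius $\delta$ around the data. Join two image–text pairs when they share an item and their angles differ by less than $2\delta$. Theorem 3.2 gives constants $(\lambda,c)$ for each pair of caps. Joined pairs have the same constants, because ties are preserved on an interval of distances. If the resulting graph is connected, the conclusion holds on the union of all the caps.

### 3.4. The Closure Maximizes Robustness

Fix a query $y\in\mathcal Y$ and a gallery $x_1,\dots,x_N\in\mathcal X$ with $N\ge2$. Let their distances to the query, in the embedding under consideration, be $r_1<r_2\le\dots\le r_N$. We use three measures of robustness.

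- The *relative margin* $(r_2-r_1)/(r_2+r_1)$. No smaller relative error in the distances can change the nearest neighbor.
- The *certified radius* $(r_2-r_1)/2$. No smaller perturbation of the gallery vectors can change the nearest neighbor.
- The *Gaussian robustness*, following [6]. This is the probability that the nearest neighbor is unchanged when each gallery vector receives independent $\mathcal N(0,\sigma^2I)$ noise.

The first measure does not depend on scale. The other two can be inflated by a dilation, so we divide the output by $\sqrt\lambda$, which fixes the scale of the logits. For Gaussian noise, we pad the embeddings being compared with zeros to a common dimension.

**Theorem 3.3.** *With these conventions, the following hold for every query, every gallery, every $\sigma>0$ and each of the three measures.*

*(a) For any compact $\mathcal X,\mathcal Y$, the closure is at least as robust as every post-processing satisfying (1). If $\Gamma>0$, its relative margin and certified radius strictly exceed those of the original model.*

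*(b) For $d,\mathcal X,\mathcal Y$ as in Theorem 3.2, the closure is at least as robust as every lossless post-processing with $m<m_d$. No lossless post-processing with $m\le d+1$ is more robust than the original model.*

*Proof Sketch.* Each measure depends only on the cross-modal distances and is nondecreasing in $c$. Theorems 3.1 and 3.2 determine the possible values of $c$. See Appendix A.3. ∎

In terms of the original distances, the closure multiplies the certified radius by

$$
\frac{r_1+r_2}{\sqrt{r_1^2-\Gamma}+\sqrt{r_2^2-\Gamma}},
$$

and the relative margin by the square of this factor.

If the query is perturbed as well, the triangle inequality puts the certified radius between $(r_2-r_1)/4$ and $(r_2-r_1)/2$. The closure is then optimal in the same classes up to a factor of two.

### 3.5. How Large Is the Fréchet Gap?

The weights in (2) are adversarial, so $\Gamma$ could be much smaller than the gap measured with uniform weights. We show that this does not happen for concentrated data.

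A distribution $P$ satisfies the transport inequality $T_2(C)$ if $W_2(\nu,P)^2\le2C\,\mathrm{KL}(\nu\|P)$ for all probability measures $\nu$. The uniform distribution on the unit sphere of $\mathbb R^k$, $k\ge3$, satisfies it with $C=1/(k-2)$. Products keep the constant, and an $L$-Lipschitz map multiplies it by at most $L^2$ [21, 22].

**Theorem 3.4.** *Let $P,Q$ be distributions on $\mathbb S$ satisfying $T_2(C)$. Let $\mathcal X$ consist of $N$ i.i.d. samples from $P$, and $\mathcal Y$ of $N$ i.i.d. samples from $Q$. The two samples may depend on each other. Let $\widehat{\mathcal F}$ be the squared Fréchet distance between the empirical distributions. Then $\Gamma\le\widehat{\mathcal F}$ and*

$$
\mathbb E\big[\widehat{\mathcal F}-\Gamma\big]\le12\sqrt{C\log N}+32\sqrt{d/N}. \tag{4}
$$

*Whenever the right side tends to zero, $\Gamma-\mathcal F(P,Q)\to0$ in probability.*

*Proof Sketch.* Averaged over the sample, any reweighting has density at most $N$ with respect to $P$. It therefore lies within distance $\sqrt{2C\log N}$ of $P$. Convexity of $\mathcal F$ turns this into a lower bound on $\mathbb E\Gamma$. See Appendix A.4. ∎

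By Theorem 3.1(a), the empirical squared Fréchet distance after closure is $\widehat{\mathcal F}-\Gamma$. So (4) also bounds the expected squared distance between the new modality means. If $C=O(1/d)$, $d=o(N)$ and $\log N=o(d)$, the ordinary gap vanishes in the limit, and no ranking changes.

## 4. Algorithm

For a positive definite matrix $T$ and a vector $w$, define

$$
\varphi(x)=\|x\|^2-x^TTx-2\langle w,x\rangle,\qquad \psi(y)=\|y\|^2-(y-w)^TT^{-1}(y-w).
$$

Expanding the square gives

$$
D(x,y)=\big\|T^{1/2}x-T^{-1/2}(y-w)\big\|^2+\varphi(x)+\psi(y). \tag{5}
$$

The algorithm has two steps.

1. Choose $T\succ0$ and $w$ to make $a+b$ as large as possible, where $a=\min_{\mathcal X}\varphi$ and $b=\min_{\mathcal Y}\psi$.
2. Output

$$
F(x)=\big(T^{1/2}x,\ \sqrt{\varphi(x)-a},\ 0\big),\qquad G(y)=\big(T^{-1/2}(y-w),\ 0,\ \sqrt{\psi(y)-b}\big). \tag{6}
$$

Step 1 is a concave maximization with supremum $\Gamma$ (Appendix A.1). For finite data it is a semidefinite program, by Schur complements. By (5), the output removes $a+b$ for every choice of $T$ and $w$, so stopping early costs no accuracy. Neither labels nor paired data are needed.

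One simple choice is $T=I$ with $w$ the shortest vector from $\operatorname{conv}\mathcal X$ to $\operatorname{conv}\mathcal Y$. It removes the left side of (3). If the mean gap is orthogonal to both modalities, taking $T=I$ and $w$ equal to that gap makes both extra coordinates vanish. This recovers the translation of [6].

Formula (6) remains exact for any new points with $\varphi\ge a$ and $\psi\ge b$. If $a$ is recomputed on $n$ held-out i.i.d. points, a fresh point from the same distribution violates $\varphi\ge a$ with probability at most $1/(n+1)$. The same holds for $b$.

Two variants are proved in Appendix A.5. The first returns to the unit sphere, and the second covers retrieval in one direction only.

**Proposition 4.1.** *Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be nonempty and compact.*

*(a) For every $\epsilon>0$, some post-processing into the unit sphere of $\mathbb R^{d+4}$ removes $\Gamma-\epsilon$ at some scale $\lambda>0$.*

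*(b) Fix a query distribution $Q$ on $\mathcal Y$. Among post-processings with $D'(x,y)=D(x,y)-c(y)$, the supremum of $\mathbb E_Q\,c(y)$ is $\min_p\mathcal F(p,Q)$. One extra coordinate suffices to approach it.*

## 5. Examples

We report no experiments. The following examples can be computed by hand.

**Equal means do not imply robustness.** Let $h=\sqrt{1-\epsilon^2}$ and let $z$ range over a unit sphere. Take $\mathcal X=\{(\epsilon z,\pm h,0)\}$ and $\mathcal Y=\{(\epsilon z,0,\pm h)\}$. Under uniform weights both means are zero. Deleting the last two coordinates removes $2h^2=\min D$, so $\Gamma=2h^2$.

As $\epsilon\to0$, closure raises the certified radius of a fixed query and gallery from order $\epsilon^2$ to order $\epsilon$. Keeping only the plus signs gives a model with the same cross-modal distances, and hence the same robustness, but with a mean gap of length $\sqrt2h$.

**Two cones.** Let the modalities be caps of angular radius $r>0$ whose centers are at angle $\theta>2r$, with $d\ge4$. By mirror symmetry the two bounds in (3) coincide, so $\Gamma=4\sin^2(\theta/2-r)$. Each cap affinely spans $\mathbb R^d$, so the projected gap vector of [6] is zero. By Theorem 3.2, no lossless map into $\mathbb R^{d+1}$ helps either. In $\mathbb R^{d+2}$, the closure brings the two modalities into contact.

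**A covariance gap.** Let $d=2k$ and fix distinct $s,t\in(0,\pi/2)$. Sample $x=(u\cos s,v\sin s)$ and $y=(u'\cos t,v'\sin t)$, where $u,v,u',v'$ are independent uniform unit vectors in $\mathbb R^k$. If $d=o(N)$ and $\log N=o(d)$, Theorem 3.4 gives $\Gamma\to2-2\cos(s-t)$ in probability. The two bounds in (3) tend to $0$ and $2$, so neither determines $\Gamma$.

## 6. Discussion

Chowers et al. asked whether the modality gap is a bug or a feature. Our results identify the part of it that lowers robustness while contributing nothing to any cross-modal prediction. That part is the Fréchet gap, which depends on covariances as well as means. For modalities that fill connected open regions, they also explain why closing the gap has cost accuracy or altered predictions: a continuous correction that stays in $\mathbb R^d$ must change some ranking before it can improve any relative margin.

The guarantees have limits. They concern perturbations of the post-processed embeddings, since a lossless map cannot change the response to a rephrased input in its domain. The closure does not preserve distances within a modality. Returning to the unit sphere changes the scale, so the additive-noise guarantees then apply in the rescaled units. Rigidity requires exact preservation of rankings on open sets. A version that tolerates a small fraction of changed rankings, and measurements of $\Gamma$ on trained models, are natural next steps.

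# Supplementary Material

## A. Theorem Proofs

### A.1. Proof of Theorem 3.1

We use two variational descriptions of $\mathcal F$. The second is a form of a classical formula [20].

**Lemma A.1.** *Let $(F,G)$ be a post-processing, and let $x\sim p$ and $y\sim q$ be independent. The squared Fréchet distance between the laws of $F(x)$ and $G(y)$ equals*

$$
\min_\omega\ \mathbb E\big[\omega(x,y)D'(x,y)\big],\qquad \omega(x,y)=1+\sum_{k=1}^ru_k(x)v_k(y).
$$

*The minimum is over $r\ge0$ and over families such that $1,u_1,\dots,u_r$ are orthonormal in $L^2(p)$ and $1,v_1,\dots,v_r$ are orthonormal in $L^2(q)$. It is attained with $r\le m$.*

*Proof.* Let $\Sigma_F,\Sigma_G$ be the covariances of $F(x)$ and $G(y)$. On mean-zero functions define the operators $Au=\mathbb E[uF]$ and $Bv=\mathbb E[vG]$. Then $AA^*=\Sigma_F$ and $BB^*=\Sigma_G$. Since $u_k$ and $v_k$ have mean zero,

$$
\mathbb E[\omega D']=\|\mathbb EF-\mathbb EG\|^2+\operatorname{tr}\Sigma_F+\operatorname{tr}\Sigma_G-2\sum_k\langle u_k,A^*Bv_k\rangle .
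$$

The maximum of the last sum over orthonormal families is $\|A^*B\|_*$. It is attained by the at most $m$ pairs of singular vectors with nonzero singular value. By polar decomposition, $A^*B$ has the same nonzero singular values as $\Sigma_F^{1/2}\Sigma_G^{1/2}$. ∎

**Lemma A.2.** *With $\varphi,\psi$ as in Section 4,*

$$
\mathcal F(p,q)=\sup_{T\succ0,\ w}\ \big(\mathbb E_p\varphi+\mathbb E_q\psi\big).
$$

*Proof.* Take expectations in (5) under $p\otimes q$. The best translation is $w=\mu_y-T\mu_x$, where $\mu_x=\mu_p$ and $\mu_y=\mu_q$. It gives

$$
\mathbb E_p\varphi+\mathbb E_q\psi=\|\mu_p-\mu_q\|^2+\operatorname{tr}\Sigma_p+\operatorname{tr}\Sigma_q-\operatorname{tr}(T\Sigma_p)-\operatorname{tr}(T^{-1}\Sigma_q).
$$

Moreover,

$$
\operatorname{tr}(T\Sigma_p)+\operatorname{tr}(T^{-1}\Sigma_q)\ge2\big\|\Sigma_p^{1/2}T^{1/2}\big\|_F\big\|T^{-1/2}\Sigma_q^{1/2}\big\|_F\ge2\big\|\Sigma_p^{1/2}\Sigma_q^{1/2}\big\|_* .
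$$

For invertible covariances, equality holds at $T=\Sigma_p^{-1/2}(\Sigma_p^{1/2}\Sigma_q\Sigma_p^{1/2})^{1/2}\Sigma_p^{-1/2}$. In general, use the matrix $T$ belonging to $\Sigma_p+\epsilon I$ and $\Sigma_q+\epsilon I$. The left side is then at most $2\|(\Sigma_p+\epsilon I)^{1/2}(\Sigma_q+\epsilon I)^{1/2}\|_*$. Let $\epsilon\to0$. ∎

*Proof of (a).* The admissible weights $\omega$ in Lemma A.1 do not depend on $(F,G)$. They satisfy $\mathbb E\omega=1$ and $\mathbb E\omega^2=1+r$. Under (1), we have $\mathbb E[\omega D']=\lambda(\mathbb E[\omega D]-c)$. Minimizing over $\omega$ proves the first claim.

For the remaining claims, choose $p,q$ attaining $\Gamma$. Applying Lemma A.1 to the identity maps gives $\omega$ with $r\le d$ and $\mathbb E[\omega D]=\Gamma$. Applying it to $(F,G)$ gives $\mathbb E[\omega D']\ge0$. Hence

$$
0\le\mathbb E[\omega D'/\lambda]\le\Gamma-c+\epsilon\,\mathbb E|\omega|\le\Gamma-c+\epsilon\sqrt{d+1}.\qquad∎
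$$

*Proof of (b).* The function $\mathbb E_p\varphi+\mathbb E_q\psi$ is affine in the moments of $(p,q)$, which range over the compact convex set $\mathcal M_{\mathcal X}\times\mathcal M_{\mathcal Y}$. It is concave in $(T,w)$, because

$$
(y-w)^TT^{-1}(y-w)=\sup_z\big(2\langle z,y-w\rangle-z^TTz\big)
$$

is convex. Sion's theorem [23] allows the minimum and supremum of a continuous convex–concave function on convex sets to be exchanged when the minimization is over a compact set. With Lemma A.2, it gives

$$
\sup_{T,w}\Big(\min_{\mathcal X}\varphi+\min_{\mathcal Y}\psi\Big)=\min_{p,q}\ \sup_{T,w}\big(\mathbb E_p\varphi+\mathbb E_q\psi\big)=\Gamma. \tag{7}
$$

The supremum need not be attained, so we pass to a limit of the maps themselves. Take a maximizing sequence $(T_n,w_n)$ with values $c_n\to\Gamma$, and fix $x_0\in\mathcal X$. Put

$$
f_n(x)=T_n^{1/2}(x-x_0),\qquad g_n(y)=T_n^{-1/2}(y-w_n)-T_n^{1/2}x_0 .
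$$

By (5), $\|f_n(x)-g_n(y)\|^2\le D(x,y)-c_n$ on $\mathcal X\times\mathcal Y$. Taking $x=x_0$ shows that the $g_n$ are uniformly bounded on $\mathcal Y$. The $f_n$ are then uniformly bounded on $\mathcal X$. Restrictions of affine maps form a finite-dimensional space, so along a subsequence $f_n$ and $g_n$ converge uniformly on these sets to affine maps $f$ and $g$.

Let $R(x,y)=D(x,y)-\|f(x)-g(y)\|^2$ and fix $y_0\in\mathcal Y$. Passing to the limit in (5) shows that, on $\mathcal X\times\mathcal Y$,

$$
R\ge\Gamma,\qquad R(x,y)=R(x,y_0)+R(x_0,y)-R(x_0,y_0).
$$

Define $\alpha=R(\cdot,y_0)-\min_{\mathcal X}R(\cdot,y_0)$ and $\beta=R(x_0,\cdot)-\min_{\mathcal Y}R(x_0,\cdot)$. Then $R=\alpha+\beta+\min R$. So $(F^\star,G^\star)$ removes $\min R\ge\Gamma$ at scale $1$, and equality holds by (a). ∎

### A.2. Proof of Theorem 3.2

Let $U,V$ be the connected open sets whose closures are $\mathcal X,\mathcal Y$. We repeatedly use the fact that a polynomial vanishing on a nonempty open subset of $\mathbb S$ vanishes on all of $\mathbb S$.

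On the sphere $D=2-2\langle x,y\rangle$, and a lossless map preserves ties. So for each $y\in V$ there is a function $h_y$ with

$$
D'(x,y)=h_y(\langle x,y\rangle)\qquad(x\in U).
$$

All the functions $D'(\cdot,y)$ lie in the span of $1$, $\|F\|^2$ and the coordinates of $F$. This span has dimension at most $n:=m+2$. Let $\mathcal P$ be the finite-dimensional space of polynomials of degree less than $n$, restricted to $\mathbb S$.

**Step 1: $D'(\cdot,y)$ is locally a polynomial.** We use the differencing argument for ridge functions [24].

Fix $y_0\in V$ and $x_0\in U\setminus\{\pm y_0\}$, and put $t_0=\langle x_0,y_0\rangle$. Choose a unit vector $e\perp x_0,y_0$ and let $\Pi=\operatorname{span}(y_0,e)$. Write $x_0=t_0y_0+\sqrt{1-t_0^2}\,\xi$, where $\xi$ is a unit vector orthogonal to $\Pi$.

Let $B\subset\Pi$ be the open disc of radius $4r$ about $t_0y_0$. For small $r>0$, it lies inside the unit disc, and the map $\chi(u)=u+\sqrt{1-\|u\|^2}\,\xi$ sends it into $U$. For $y\in V\cap\Pi$,

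$$
D'(\chi(u),y)=h_y(\langle u,y\rangle)\qquad(u\in B).
$$

In particular, $h_y$ is continuous on the interval $\langle B,y\rangle$.

Take any $n+1$ distinct points $y_1,\dots,y_{n+1}\in V\cap\Pi$ within distance $r/2$ of $y_0$. No two of them are parallel. By the dimension bound there is a nontrivial relation

$$
\sum_{k=1}^{n+1}a_k\,h_{y_k}(\langle u,y_k\rangle)=0\qquad(u\in B).
$$

Relabel so that $a_{n+1}\ne0$. For each $k\le n$, choose $w_k\in\Pi$ with $\langle w_k,y_k\rangle=0$ and $\langle w_k,y_{n+1}\rangle=1$.

Apply to the relation the commuting difference operators with steps $sw_1,\dots,sw_n$. This is allowed when $\|u-t_0y_0\|<3r$ and $|s|\sum_k\|w_k\|<r$. The $k$-th operator annihilates the $k$-th term. As $u$ varies, $\langle u,y_{n+1}\rangle$ covers $(t_0-2r,t_0+2r)$. So on this interval the $n$-th difference of $h_{y_{n+1}}$ vanishes for all small steps $s$.

Every sufficiently fine mollification of $h_{y_{n+1}}$ therefore has zero $n$-th derivative on $J=[t_0-r,t_0+r]$. Passing to the limit, $h_{y_{n+1}}$ is a polynomial of degree less than $n$ on $J$.

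Among any $n+1$ points of $V\cap\Pi$ within $r/2$ of $y_0$, at least one thus has this property. So at most $n$ of these points lack it, and we can choose a sequence $y^{(j)}\to y_0$ of points that have it. For $x\in U$ with $\|x-x_0\|<r/2$, we have $\langle x,y^{(j)}\rangle\in J$. On this neighborhood, each $D'(\cdot,y^{(j)})$ agrees with an element of $\mathcal P$. Since $\mathcal P$ is finite-dimensional, so does the pointwise limit $D'(\cdot,y_0)$.

**Step 2: $D'$ is a polynomial in both variables.** The set $U\setminus\{\pm y_0\}$ is connected and dense in $U$, because $\dim\mathbb S\ge2$. Local polynomials from Step 1 that agree on an overlap agree on $\mathbb S$. Hence $D'(\cdot,y_0)$ agrees on all of $U$ with one element of $\mathcal P$. By symmetry, each $D'(x,\cdot)$ with $x\in U$ agrees on $V$ with an element of $\mathcal P$.

Evaluations at points of $U$ span the dual of $\mathcal P$. Choose points $z_1,\dots,z_L\in U$ whose evaluations form a basis, and let $\ell_1,\dots,\ell_L\in\mathcal P$ be the dual basis. Then

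$$
D'(x,y)=\sum_{j=1}^L\ell_j(x)\,D'(z_j,y)\qquad\text{on }U\times V.
$$

So $D'$ agrees on $U\times V$ with a polynomial $K(x,y)$.

**Step 3: $K$ depends only on $\langle x,y\rangle$.** For $y\in V$, the function $K(\cdot,y)$ is constant on the level sets of $\langle\cdot,y\rangle$ in $U$. Hence $\nabla_xK\in\operatorname{span}(x,y)$ when $x\in U\setminus\{\pm y\}$. The polynomial identity

$$
\nabla_xK\wedge x\wedge y=0
$$

therefore holds on $U\times V$, and so on $\mathbb S\times\mathbb S$. The sets $\{x\in\mathbb S:\langle x,y\rangle=t\}$ are connected. It follows that $K(x,y)=\tilde h_y(\langle x,y\rangle)$ on $\mathbb S\times\mathbb S$, for some functions $\tilde h_y$. Symmetrically, $K(x,y)=K(x,\tilde y)$ whenever $\langle x,y\rangle=\langle x,\tilde y\rangle$.

Fix $t\in(-1,1)$. If $\langle y,\tilde y\rangle>2t^2-1$, the vector $t(y+\tilde y)/(1+\langle y,\tilde y\rangle)$ has norm less than one. Adding a suitable vector orthogonal to $y$ and $\tilde y$ gives $x\in\mathbb S$ with $\langle x,y\rangle=\langle x,\tilde y\rangle=t$. Thus $\tilde h_y(t)=\tilde h_{\tilde y}(t)$.

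So $\tilde h_y(t)$ is locally constant in $y$, and hence constant. By continuity this extends to $t=\pm1$. We conclude that $K(x,y)=h(\langle x,y\rangle)$ for a single function $h$. For orthonormal $y$ and $e$, the value $h(t)$ is the average of $K(ty\pm\sqrt{1-t^2}\,e,\ y)$ over the two signs. Odd powers of the square root cancel, so $h$ is a polynomial.

**Step 4: $h$ is affine.** Let $(Y_{kl})_l$ be an orthonormal basis of the spherical harmonics of degree $k$. By the addition formula [25, Ch. 1], the sum $\sum_lY_{kl}(x)Y_{kl}(y)$ is a polynomial of degree exactly $k$ in $\langle x,y\rangle$. The number of basis functions is

$$
H_k=\binom{k+d-2}{d-2}+\binom{k+d-3}{d-2}.
$$

It is nondecreasing in $k$, and $H_2=m_d$.

Expand $h(\langle x,y\rangle)=\sum_kb_k\sum_lY_{kl}(x)Y_{kl}(y)$. Fix $x_0\in U$ and $y_0\in V$, and take a difference in each variable. On $U\times V$ this gives

$$
-2\big\langle F(x)-F(x_0),\,G(y)-G(y_0)\big\rangle=\sum_{k\ge1}b_k\sum_l\big(Y_{kl}(x)-Y_{kl}(x_0)\big)\big(Y_{kl}(y)-Y_{kl}(y_0)\big).
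$$

The left side is a kernel of rank at most $m$. The functions $Y_{kl}-Y_{kl}(x_0)$ with $k\ge1$ are linearly independent on $\mathbb S$, and therefore on $U$. The same holds for their counterparts on $V$. So the right side has rank $\sum_{k\ge1,\,b_k\ne0}H_k$.

Since $m<H_2$, we get $b_k=0$ for all $k\ge2$. Thus $D'$ is an affine function of $D$, and losslessness makes its slope positive. By continuity, (1) holds on $\mathcal X\times\mathcal Y$. Theorem 3.1(a) gives $c\le\Gamma$.

**Step 5: one extra coordinate is not enough.** Suppose $m\le d+1$. After padding and rescaling, assume $m=d+1$ and $\lambda=1$. Taking differences in (1) gives

$$
\big\langle F(x)-F(\tilde x),\,G(y)-G(\tilde y)\big\rangle=\langle x-\tilde x,\,y-\tilde y\rangle. \tag{8}
$$

The right side has rank $d$, because $U$ and $V$ each affinely span $\mathbb R^d$. So the affine hulls of $F(U)$ and $G(V)$ have dimension at least $d$. They cannot both be $\mathbb R^{d+1}$, since the left side would then have rank $d+1$.

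By symmetry, and after a rigid motion, assume that the affine hull of $G(V)$ is $\mathbb R^d\times\{0\}$. Write $F=(F_0,s)$ with $s$ scalar. Equation (8) holds with $F_0$ in place of $F$, so the differences of $F_0$ and those of $G$ both span $\mathbb R^d$.

Testing (8) against $d$ independent differences of one map shows that the other map is affine. After a common translation,

$$
F_0(x)=Ax+a,\qquad G(y)=By,\qquad A^TB=I .
$$

Substituting into (1) gives

$$
\|Ax+a\|^2+s(x)^2+\|By\|^2-2\langle a,By\rangle=2-c .
$$

So $\|By\|^2-2\langle a,By\rangle$ is constant on $V$, and hence on $\mathbb S$. Its odd part gives $B^Ta=0$, and so $a=0$. Its even part gives $B^TB=\kappa I$ for some $\kappa>0$. Then $A^TA=\kappa^{-1}I$, and

$$
2-c=\kappa^{-1}+\kappa+s(x)^2\ge2 .\qquad∎
$$

### A.3. Proof of Theorem 3.3

Let $D_i=D(x_i,y)$. A post-processing that removes $c$ at scale $1$ has distances $r_i=\sqrt{D_i-c}$. Its relative margin and certified radius are

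$$
\frac{D_2-D_1}{(r_1+r_2)^2}\qquad\text{and}\qquad\frac{D_2-D_1}{2(r_1+r_2)} .
$$

Both are strictly increasing in $c$.

For Gaussian noise we use a classical argument from selection theory [26]. In the common dimension $m$, the noisy squared distances divided by $\sigma^2$ are independent noncentral chi-squared variables $Z_i\sim\chi^2_m(\nu_i)$, with $\nu_i=(D_i-c)/\sigma^2$. The law $\chi^2_m(\nu)$ is that of a sum of $m+2J$ squared standard Gaussians, where $J\sim\mathrm{Poisson}(\nu/2)$. This has two consequences.

First, consider replacing $c$ by some $\tilde c<c$. In law, this adds i.i.d. variables to the $Z_i$. Each is a sum of $2J'$ squared standard Gaussians, with $J'\sim\mathrm{Poisson}((c-\tilde c)/(2\sigma^2))$.

Second, the density has the form $\rho_\nu(z)=\rho_0(z)e^{-\nu/2}S(\nu z)$, where $S(t)=\sum_js_jt^j$ has positive coefficients. For $\nu\le\tilde\nu$ and $z\le\tilde z$,

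$$
S(\nu z)S(\tilde\nu\tilde z)-S(\nu\tilde z)S(\tilde\nu z)=\sum_{j<k}s_js_k(\nu^j\tilde\nu^k-\nu^k\tilde\nu^j)(z^j\tilde z^k-z^k\tilde z^j)\ge0 .
$$

Therefore

$$
\rho_\nu(z)\rho_{\tilde\nu}(\tilde z)\ge\rho_\nu(\tilde z)\rho_{\tilde\nu}(z). \tag{9}
$$

Now present $Z_1,\dots,Z_N$ in uniformly random order, and ask for the position of $Z_1$. Take two positions, the first holding the smaller value. Swapping their labels matches the assignments that put label $1$ in the second position with those that put it in the first. Since $\nu_1$ is the smallest parameter, (9) shows that the swap never lowers the likelihood.

Choosing the smallest value is therefore optimal among all rules, including randomized ones. Its success probability is the Gaussian robustness at $c$. One competing rule adds the i.i.d. variables above and then chooses the smallest value. Its success probability is the Gaussian robustness at $\tilde c$. So Gaussian robustness is nondecreasing in $c$.

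The original model has $c=0$, and the closure has $c=\Gamma$. Part (a) now follows from Theorem 3.1, and part (b) from Theorem 3.2. ∎

### A.4. Proof of Theorem 3.4

Uniform weights are admissible in (2), so $\Gamma\le\widehat{\mathcal F}\le4$.

**Lower bound on $\Gamma$.** We use an entropy bound of the kind used to control selection bias [27]. Choose minimizers $\hat p,\hat q$ in (2), measurably in the sample, and let $\bar p,\bar q$ be their expectations. For each fixed $(T,w)$, Lemma A.2 gives $\Gamma\ge\mathbb E_{\hat p}\varphi+\mathbb E_{\hat q}\psi$. Taking expectations and then the supremum over $(T,w)$ gives

$$
\mathbb E\Gamma\ge\mathcal F(\bar p,\bar q).
$$

For every Borel set $A$,

$$
\bar p(A)\le\sum_{i=1}^N\Pr(x_i\in A)=N\,P(A).
$$

Hence $\mathrm{KL}(\bar p\|P)\le\log N$, and $\sqrt{\mathcal F(\bar p,P)}\le W_2(\bar p,P)\le\sqrt{2C\log N}$. The same holds for $\bar q$ and $Q$. By the triangle inequality,

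$$
\sqrt{\mathbb E\Gamma}\ge\sqrt{\mathcal F(P,Q)}-2\sqrt{2C\log N}. \tag{10}
$$

**Sampling error.** Let $P_N,Q_N$ be the empirical distributions. Put

$$
z_i=x_i-\mu_P,\qquad \bar z=\frac1N\sum_iz_i,\qquad \tilde\Sigma=\frac1N\sum_iz_iz_i^T,\qquad \Sigma=\Sigma_P .
$$

The covariance of $P_N$ is $\tilde\Sigma-\bar z\bar z^T$. Shifting a Gaussian by $\bar z$ moves it by $\|\bar z\|$ in $W_2$. Adding $\bar z\bar z^T$ to its covariance moves it by at most $\|\bar z\|$. Therefore

$$
\sqrt{\mathcal F(P_N,P)}\le2\|\bar z\|+\big\|\tilde\Sigma^{1/2}-\Sigma^{1/2}\big\|_F .
$$

Work in the range of $\Sigma$, which contains every $z_i$ almost surely. Let $(a_j,e_j)$ and $(b_k,e'_k)$ be the eigenpairs of $\tilde\Sigma$ and $\Sigma$. Then

$$
\big\|\tilde\Sigma^{1/2}-\Sigma^{1/2}\big\|_F^2=\sum_{j,k}(\sqrt{a_j}-\sqrt{b_k})^2\langle e_j,e'_k\rangle^2\le\sum_{j,k}\frac{(a_j-b_k)^2}{b_k}\langle e_j,e'_k\rangle^2=\big\|\Sigma^{-1/2}(\tilde\Sigma-\Sigma)\big\|_F^2 .
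$$

By independence and $\|z_1\|\le2$, the expectation of the right side is at most

$$
\frac1N\,\mathbb E\big[\|z_1\|^2\,z_1^T\Sigma^{-1}z_1\big]\le\frac{4d}N .
$$

Also $\mathbb E\|\bar z\|^2\le1/N$. So $\sqrt{\mathcal F(P_N,P)}$ has $L^2$ norm at most $4\sqrt{d/N}$, and the same holds for $Q$. Hence

$$
\Big\|\sqrt{\widehat{\mathcal F}}-\sqrt{\mathcal F(P,Q)}\Big\|_{L^2}\le8\sqrt{d/N}. \tag{11}
$$

Combining (10) and (11),

$$
\mathbb E\big[\widehat{\mathcal F}-\Gamma\big]\le4\Big(\sqrt{\mathbb E\widehat{\mathcal F}}-\sqrt{\mathbb E\Gamma}\Big)\le8\sqrt{2C\log N}+32\sqrt{d/N}.
$$

This proves (4). The convergence statement follows from (4) and (11). ∎

### A.5. Proof of Proposition 4.1

*Proof of (a).* Choose $\rho>0$ with $\|F^\star\|,\|G^\star\|\le\rho$, and put $R=\rho^2/\sqrt\epsilon$. Append two coordinates to each map:

$$
\hat F=\Big(F^\star,\ R-\frac{\|F^\star\|^2}{2R},\ \frac{\|F^\star\|^2}{2R}\Big),\qquad \hat G=\Big(G^\star,\ R-\frac{\|G^\star\|^2}{2R},\ -\frac{\|G^\star\|^2}{2R}\Big).
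$$

Direct expansion gives

$$
\langle\hat F,\hat G\rangle=R^2-\frac{D-\Gamma}2,\qquad \|\hat F\|^2=R^2+\frac{\|F^\star\|^4}{2R^2}\le R^2+\frac\epsilon2 ,
$$

and the same bound holds for $\|\hat G\|^2$.

Increase the private coordinate of each vector until its squared norm equals $R^2+\epsilon/2$. The other modality is zero in that coordinate, so cross-modal inner products do not change. The squared distances are now $D-\Gamma+\epsilon$. Dividing by the common norm proves the claim, with $\lambda=(R^2+\epsilon/2)^{-1}$. ∎

*Proof of (b).* Every weight $\omega$ in Lemma A.1 satisfies $\mathbb E[\omega\,c(y)]=\mathbb E_Qc$. The squared Fréchet distance between the images of $p$ and $Q$ is therefore $\mathcal F(p,Q)-\mathbb E_Qc$. It is nonnegative for every $p$, which gives the upper bound.

For the lower bound, delete the last coordinate in (6). By (5), the result has $c(y)=a+\psi(y)$. The minimax argument for (7), with $q=Q$ held fixed, gives

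$$
\sup_{T,w}\Big(\min_{\mathcal X}\varphi+\mathbb E_Q\psi\Big)=\min_p\mathcal F(p,Q).\qquad∎
$$
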